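# Attracting Saddles of an Algorithm for Optimal Mode Scheduling in Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the mode-scheduling algorithm of Wardi and Egerstedt, which flips the mode where the magnitude of a negative insertion gradient reaches a fraction $\eta$ of its largest value. We show that its first-order convergence guarantee cannot be strengthened to local optimality, even for generic systems and initial schedules. Fix any parameters covered by that guarantee, any $n\ge3$, and any $m$ with $1\le m\le n-1$. We construct a two-mode chain of integrators with a quadratic cost that has a nondegenerate saddle with $n$ switches and Morse index $m$. The algorithm converges to this saddle, at a linear rate, from an $L^1$-open set of schedules, and this persists under small perturbations of the system. Among regular saddles obeying a curvature bound that rules out backtracking, no other pair $(n,m)$ allows local attraction. For saddles with equal crossing slopes and small curvature, the critical value of $\eta$ is asymptotic to $2/\sqrt n$.

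## I. Introduction

A switched system with two modes can be written as
$$\dot x=f(x,v)=f_0(x)+vf_1(x),\qquad x(0)=x_0, \tag{1}$$
with state $x\in R^N$ and mode $v\in\{0,1\}$. The scheduling problem asks for a piecewise constant function $v$ on $[0,T]$ that minimizes
$$J(v)=\int_0^T L(x)\,dt. \tag{2}$$

Many methods for this problem use the insertion gradient, which measures the effect of a brief change of mode [2]. Wardi and Egerstedt [1] proposed to change the mode on a whole set of times where this gradient is close to its most negative value, with an Armijo rule determining the measure of the set. The approach was continued in [3]. Related methods use projections [4], trust regions [5], [6], or the residual in the maximum principle [7]. To our knowledge, the guarantees for nonconvex problems in these works all concern first-order conditions.

The abstract of [1] speaks of convergence to local minima, while its formal result concerns a first-order optimality function. A first-order method obviously stops if it is started at a saddle. The meaningful question is whether convergence to a saddle is exceptional.

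For many methods it is. Gradient descent and several of its relatives avoid strict saddles from almost every initial point [8]. So do randomized coordinate descent [9] and gradient descent with a modified Armijo rule and a generic initial step [10]. Exceptions are known for a specially tuned step size [10, Remark 6], for objectives that are not $C^2$ [11], [12], and for a sparse optimization method with biased perturbations [13].

We show that for the algorithm of [1] convergence to a saddle is not exceptional. The examples are polynomial, the saddles are nondegenerate, and the behavior survives perturbation of both the system and the initial schedule. The line search accepts its first trial at every iteration.

The cause is the relative threshold. Near an extremal, each switching time moves by an amount that depends on its own partial derivative and also on the largest one. This amounts to a nonsymmetric scaling of the gradient, which can stabilize directions of negative curvature. Under a curvature bound, we determine exactly which Morse indices can be stabilized: with three or more switches, every index short of a local maximum occurs. We also show that a threshold which is safe for short schedules becomes unsafe for long ones, although the descent estimate of [1] does not depend on the length.

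Section II recalls the algorithm and defines the saddles under study. Section III contains the constructions and their converses. An explicit example follows in Section IV, and Section V draws conclusions. The auxiliary lemmas are proved in the appendix.

## II. Problem Formulation and Review of Related Results

Let $\Sigma$ be the set of schedules, that is, step functions $v:[0,T]\to\{0,1\}$, with the $L^1$ distance. Changes at finitely many points are ignored, and $\mu$ denotes Lebesgue measure. The costate and the switching function are
$$\dot p=-f_x(x,v)^Tp-L_x(x)^T,\quad p(T)=0,\qquad \phi_v(t)=p(t)^Tf_1(x(t)).$$
We call $\max\{0,(2v(t)-1)\phi_v(t)\}$ the *violation* at time $t$, and denote its supremum by $d(v)$. In the notation of [1] these are $-D_{\sigma,t}$ and $-D_\sigma$.

**Algorithm 1** ([1]). Given $v_k\in\Sigma$:

*Step 1.* Stop if $d(v_k)=0$.

*Step 2.* Put $\theta_k=\eta\,d(v_k)$, and let $S_k$ be the set where the violation is at least $\theta_k$.

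*Step 3.* For $j=0,1,\dots$, select a subset of $S_k$ of measure $\lambda_j=\beta^j\mu(S_k)$ and flip $v_k$ on it. Take as $v_{k+1}$ the first trial that lowers $J$ by at least $\alpha\lambda_jd(v_k)$.

**Assumption 1.** The functions $f_0,f_1,L$ are $C^3$. The parameters satisfy $0<\alpha<\eta<1$ and $0<\beta<1$. The sets $S_k$ are finite unions of intervals.

This assumption is in force throughout. Its parameter range and its last condition are those of [1]. The last condition is automatic for analytic data, since $\phi_v$ is then piecewise analytic. The main convergence result of [1] is that $\liminf_k d(v_k)=0$ along every infinite run.

We call the trial $j=0$ the *full step*. It does not depend on the rule for selecting subsets, and it is given by
$$v_{k+1}(t)=\begin{cases}1,&\phi_{v_k}(t)\le-\theta_k,\\ 0,&\phi_{v_k}(t)\ge\theta_k,\\ v_k(t),&\text{otherwise.}\end{cases} \tag{3}$$

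The following sensitivity result is standard. In it, controls may take values in $[0,1]$.

**Lemma 1.** Near any schedule whose trajectory exists on $[0,T]$, the functions $\phi_v(t)$ and $\dot\phi_v(t)$ are Lipschitz in $(v,t)\in L^1\times[0,T]$. There is a symmetric kernel $H_v(t,\tau)$, Lipschitz in $(v,t,\tau)$ and with $H_v(T,\tau)=0$, such that the derivatives in a direction $\Delta$ are
$$\delta J=\int_0^T\phi_v\Delta\,dt,\qquad \delta\phi_v(t)=\int_0^TH_v(t,\tau)\Delta(\tau)\,d\tau .$$

*Proof.* See the appendix. ∎

We write $c,C$ for positive constants that may change from line to line. Lemma 1 gives
$$|\phi_v(t)-\phi_u(t)|\le C\int_0^T\min\{T-t,T-\tau\}\,|v(\tau)-u(\tau)|\,d\tau. \tag{4}$$

Let $v^*$ have switching times $0<t_1<\dots<t_n<T$. We call it a *regular extremal* if $d(v^*)=0$ and the zeros of $\phi_{v^*}$ are exactly $t_1,\dots,t_n,T$, all simple. (Every switching function vanishes at $T$.) Put
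$$s_i=v^*(t_i-)-v^*(t_i+),\qquad \kappa_i=s_i\dot\phi_{v^*}(t_i)>0,\qquad w_i=1/\kappa_i,$$
and let $K=\operatorname{diag}(\kappa_i)$ and $W=K^{-1}$. The $\kappa_i$ are the *crossing slopes*.

For small $\xi\in R^n$, let $v_\xi$ be obtained from $v^*$ by moving the switches to $t_i+\xi_i$. We use $|\cdot|$ for the $\ell^1$ norm, so that $\|v_\xi-v^*\|_1=|\xi|$. Set $F(\xi)=J(v_\xi)$ and $Q=\nabla^2F(0)$. Lemma 1 yields the formulas familiar from second-order bang-bang theory [14],
$$\partial_iF(\xi)=s_i\phi_{v_\xi}(t_i+\xi_i),\qquad (Q-K)_{ij}=s_is_jH_{v^*}(t_i,t_j), \tag{5}$$
$$s_i\phi_{v_\xi}(t)=(Q\xi)_i+\kappa_i(t-t_i-\xi_i)+O(|\xi|^2+|t-t_i|^2). \tag{6}$$

A *saddle of type $(n,m)$* is a regular extremal for which $Q$ is nonsingular and has $m\ge1$ negative eigenvalues. The number $m$ is the Morse index. A saddle is not a local minimum, even among schedules with the same mode sequence. Its *curvature* $\Lambda$ is the largest eigenvalue of $K^{-1}Q$, so $\Lambda<2$ means $Q\prec2K$.

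Let $\mathcal A_r$ be the set of $\xi$ for which the run from $v_\xi$ stays within distance $r$ of $v^*$ and converges to, or stops at, $v^*$. We call $v^*$ *attracting* if $\mathcal A_r$ has positive measure in $R^n$ for every $r>0$.

## III. Attraction of the Algorithm to Saddles

Fix a regular extremal $v^*$ and small disjoint intervals $I_i$ about the $t_i$, and let $I$ be their union. By Lemma 1, every $v$ near $v^*$ has the following two properties:

- On $I_i$, the function $s_i\phi_v$ has derivative at least $c$ and changes sign.
- Outside $I$, $\phi_v$ has the sign of $\phi_{v^*}$, and $|\phi_v(t)|\ge c(T-t)$.

**Lemma 2.** If $\Lambda<2$, the full step is accepted at every $v$ in an $L^1$-neighborhood of $v^*$ with $d(v)>0$.

*Proof.* See the appendix. ∎

The full step is modeled by the positively homogeneous maps
$$\Psi_i(g)=w_i\operatorname{sgn}(g_i)\big(|g_i|-\eta\|g\|_\infty\big)_+,\qquad \Gamma(\xi)=\xi-\Psi(Q\xi).$$
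A *pattern* consists of a set $A\subset\{1,\dots,n\}$, an index $j\in A$, and signs $\sigma_i$ for $i\in A$. Its cone consists of the $g$ with $\sigma_jg_j=\|g\|_\infty$, with $\sigma_ig_i\ge\eta\|g\|_\infty$ on $A$, and with $|g_i|\le\eta\|g\|_\infty$ off $A$. On this cone $\Psi$ agrees with the *pattern matrix* $M$ given by
$$(My)_i=w_i(y_i-\eta\sigma_i\sigma_jy_j)\quad(i\in A),\qquad (My)_i=0\quad(i\notin A). \tag{7}$$

**Lemma 3.** For small $\xi$ we have $d(v_\xi)=\|\nabla F(\xi)\|_\infty$. The full step takes $v_\xi$ to $v_{G(\xi)}$, where $G$ is continuous and $G(\xi)=\Gamma(\xi)+O(|\xi|^2)$. Moreover,
$$G(\tilde\xi)-G(\xi)=\big(\mathrm{Id}-MQ+O(|\xi|+|\tilde\xi|)\big)(\tilde\xi-\xi). \tag{8}$$
Here $M$ is a convex combination of matrices of patterns whose cones are visited by $\nabla F$ along the segment from $\xi$ to $\tilde\xi$.

*Proof.* See the appendix. ∎

Let $\mathcal C$ be a closed cone with nonempty interior, not necessarily convex. We call it *trapping* if every nonzero $\xi\in\mathcal C$ satisfies, for all $i$,
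$$\Gamma(\xi)\in\operatorname{int}\mathcal C,\qquad \min\{g_i,g_i'\}>\theta,\qquad \xi_i>w_i(g_i+\theta), \tag{9}$$
where $g=Q\xi$, $g'=Q\Gamma(\xi)$ and $\theta=\eta\|g\|_\infty$.

The first condition concerns switching times only. An open subset of $\Sigma$ also contains schedules with arbitrarily many extra switches, and these affect the threshold however short their intervals are. The two inequalities ensure that the algorithm erases such intervals in time.

**Proposition 1.** A saddle with $\Lambda<2$ and a trapping cone is attracting. Furthermore, each of its neighborhoods in $\Sigma$ contains a nonempty open set from which Algorithm 1 takes only full steps and satisfies $\|v_k-v^*\|_1\le C\rho^k$, with $\rho<1$.

*Proof.* By (9), $0<\Gamma(\xi)<\xi$ componentwise for nonzero $\xi\in\mathcal C$. By compactness, the strict conditions in (9) hold with margins proportional to $|\xi|$. Fix $\rho<1$ and $c_0\in(0,1)$ such that $|\Gamma(\xi)|<\rho|\xi|$ and $\xi_i-w_i(g_i+\theta)\ge2c_0|\xi|$ on $\mathcal C\setminus\{0\}$.

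*Part 1.* We show that, for small $\varepsilon>0$, the run from $v_0$ converges linearly whenever some nonzero $\xi^0\in\mathcal C$ satisfies
$$|\xi^0|\le\varepsilon,\qquad \|v_0-v_{\xi^0}\|_1\le\varepsilon|\xi^0|,\qquad d(v_0)\le\|Q\xi^0\|_\infty+\varepsilon|\xi^0|. \tag{10}$$

Let $[a_i^k,b_i^k]=\{t\in I_i:|\phi_{v_k}(t)|\le\theta_k\}$, and define $t_i+\xi_i^{k+1}$ as the point of this interval nearest to $t_i+\xi_i^k$. Thus $v_{\xi^{k+1}}$ arises from $v_{\xi^k}$ by the same overwriting (3) that turns $v_k$ into $v_{k+1}$. Consequently the sets $Z_k=\{v_k\ne v_{\xi^k}\}$ satisfy
$$Z_{k+1}=Z_k\cap\{|\phi_{v_k}|<\theta_k\}. \tag{11}$$
Writing $g^k=Q\xi^k$, we prove by induction that

1. $\xi^k\in\mathcal C\setminus\{0\}$ and $|\xi^k|\le\rho^k|\xi^0|$;
2. $\mu(Z_k\cap I)\le\varepsilon|\xi^k|/c_0$;
3. $d(v_k)\le\|g^k\|_\infty+\sqrt\varepsilon\,|\xi^k|$.

These hold for $k=0$. Suppose they hold up to $k$. Then $\|v_k-v^*\|_1\le|\xi^k|+\mu(Z_0)\le2\varepsilon$, so the step is full by Lemma 2. All estimates below are uniform in $k$, and $o(\cdot)$ refers to $\varepsilon\to0$.

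At a point of $Z_k\setminus I$ the violation is at least $c(T-t)$. By statement 3, such points lie within $O(|\xi^k|)$ of $T$. Statement 2 and (4) then give
$$\|\phi_{v_k}-\phi_{v_{\xi^k}}\|_\infty=O(\varepsilon|\xi^k|). \tag{12}$$
By statement 2, there are points outside $Z_k$ at distance $O(\varepsilon|\xi^k|)$ to the left of $t_i+\xi_i^k$. Their violation is $g_i^k+o(|\xi^k|)$, by (6) and (12). Together with statement 3, this gives $\theta_k=\eta\|g^k\|_\infty+o(|\xi^k|)$. The same two formulas yield
$$\begin{aligned}a_i^k&=t_i+\xi_i^k-w_i(g_i^k+\theta_k)+o(|\xi^k|),\\ b_i^k&=t_i+\xi_i^k-w_i(g_i^k-\theta_k)+o(|\xi^k|).\end{aligned} \tag{13}$$
By (9), $b_i^k<t_i+\xi_i^k$. Hence $t_i+\xi_i^{k+1}=b_i^k$ and $\xi^{k+1}=\Gamma(\xi^k)+o(|\xi^k|)$. This proves statement 1 for $k+1$, and also $|\xi^{k+1}|\ge c|\xi^k|$.

By (11), $Z_{k+1}\cap I_i\subset(a_i^0,b_i^k)$. If this set is nonempty for some $i$, then $\xi_i^{k+1}>a_i^0-t_i\ge c_0|\xi^0|$. Since $\mu(Z_{k+1})\le\varepsilon|\xi^0|$, statement 2 follows. As $Z_{k+1}\subset Z_k$, estimate (12) now holds for $k+1$ as well.

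To obtain statement 3 we bound the violation of $v_{k+1}$ in three regions.

- Outside $Z_{k+1}$ it is at most $\|g^{k+1}\|_\infty+O(\varepsilon|\xi^{k+1}|)$, by Lemma 3 and (12).
- A point of $Z_{k+1}\cap I_i$ lies in $(a_i^k,b_i^k)$ and so carries the mode $v^*(t_i+)$. Its violation is at most the positive part of
$$-s_i\phi_{v_{k+1}}(a_i^k)=2\theta_k-g_i^{k+1}+o(|\xi^k|),$$
hence at most $\theta_k$ by (9).
- On $Z_{k+1}\setminus I$ it is at most $\theta_k+o(|\xi^k|)$, by (4) and (11).

By (9), $\theta_k\le\|g^{k+1}\|_\infty-c|\xi^k|$. This proves statement 3 and completes the induction.

We conclude that $\|v_k-v^*\|_1\le|\xi^k|+\mu(Z_k)=O(\rho^k|\xi^0|)$. In particular, (10) holds with $v_0=v_{\xi^0}$ for all small nonzero $\xi^0\in\mathcal C$, so $v^*$ is attracting.

*Part 2.* The function $d$ is discontinuous in $L^1$, so (10) is not an open condition. We exhibit an open set whose runs reach (10).

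Fix a ray of $\mathcal C$. By the intermediate value theorem, for every large integer $k_0$ the ray contains a point $\xi^0$ such that
$$\eta^{k_0}P=\|Q\xi^0\|_\infty+\tfrac\varepsilon2|\xi^0|,\qquad\text{where }\bar v=v_{\xi^0},\quad P=\|\phi_{\bar v}\|_\infty.$$
These points tend to $0$ as $k_0\to\infty$. By Lemma 3 we may therefore fix $k_0$, as large as we wish, with $|\xi^0|\le\varepsilon$ and $d(\bar v)<\eta^{k_0}P$.

Partition $[0,T]$ into finitely many intervals of length at most $\gamma$. Let $\mathcal U$ consist of the schedules at distance less than $\gamma$ from $\bar v$ that differ from $\bar v$ on a set of positive measure in each cell. This set is open and nonempty. We claim that for $k\le k_0$, uniformly over $v_0\in\mathcal U$ as $\gamma\to0$,
$$\{v_k\ne\bar v\}=\{v_0\ne\bar v\}\cap\bigcap_{j<k}\{|\phi_{v_j}|<\theta_j\},\qquad d(v_k)=\eta^kP+o(1). \tag{14}$$

Suppose the first identity holds up to $k$ and the second below $k$. Then $\phi_{v_j}=\phi_{\bar v}+o(1)$ for $j\le k$. The violation of $v_k$ is at most $d(\bar v)+o(1)$ where $v_k=\bar v$, and at most $\eta^kP+o(1)$ elsewhere.

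For the reverse bound, fix $\ell$ with $d(\bar v)<\ell<\eta^kP$, and take a cell in which $|\phi_{\bar v}|$ attains the value $\ell$. For small $\gamma$, nothing in this cell has yet been overwritten, and $\bar v$ has zero violation on it. So $v_k$ has violation $\ell+o(1)$ somewhere in the cell. This proves the second identity for $k$.

If $k<k_0$, then $\theta_k$ exceeds $d(\bar v)$ by a fixed amount. The step, which is full, therefore writes only values of $\bar v$. This gives the first identity for $k+1$.

By (14), $v_{k_0}$ satisfies (10) when $\gamma$ is small, and Part 1 applies to it. ∎

We now construct trapping cones. A matrix $B$ is called *indefinite* if $y^TBy$ takes both signs, and $B|_U$ denotes the restriction of its bilinear form to a subspace $U$. The next lemma adapts the graded scaling argument of Fisher and Fuller [15]; see [16] for related results on triangularization by congruence.

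**Lemma 4.** Let $B$ be a real $l\times l$ matrix, and let $0\le m\le l$ satisfy $(-1)^m\det B>0$. If $l\ge2$, assume that $B$ is nonsymmetric and indefinite. Then there is a nonsingular symmetric $R$ of index $m$ such that all eigenvalues of $RB$ have positive real parts.

**Lemma 5.** Let $\psi$ have positive entries, and let $R\prec2K$ be symmetric with kernel spanned by $\psi$. Suppose that $\Theta(g)=g-R\Psi(g)$ has a periodic orbit such that:

- $\Psi$ is linear near each point $g$ of the orbit, and $\min\{g_i,\Theta_i(g)\}>\eta\|g\|_\infty$ for all $i$;
- the derivative of the return map, restricted to $\psi^\perp$, has spectral radius less than $1$.

Then for small $\gamma>0$ the matrix $Q=R+\gamma\psi\psi^T$ is nonsingular, has the index of $R$, satisfies $Q\prec2K$, and has a trapping cone.

*Proofs.* See the appendix. ∎

Write $\mathbf 1$ for the vector of ones, $e_i$ for the coordinate vectors, $w=W\mathbf 1$, and $w_X=\sum_{i\in X}w_i$.

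**Proposition 2.** Let $n\ge3$ and $1\le m\le n-1$, and suppose that one of the following holds.

(a) $m$ is even, and $\{2,\dots,n\}$ splits into nonempty sets $X,Y$ with
$$w_1+w_1^2/w_X<\eta^2w_Y/4. \tag{15}$$

(b) $m$ is odd and $m\le n-2$. The slopes are arbitrary.

(c) $m=n-1$ is odd, $w_1=w_2=w_3=1$, and $w_4$ is sufficiently large.

Then some nonsingular symmetric $Q\prec2K$ of index $m$ has a trapping cone. In case (a), $Q$ can be taken arbitrarily small.

*Proof.* Let $M_j=W-\eta we_j^T$. This is the matrix of $\Psi$ when $g_j$ is the largest entry and all entries exceed $\eta g_j>0$. We use twice the following observation:
$$\det M>0,\quad Mg=\psi,\quad g^T\psi>0\quad\Longrightarrow\quad\det M|_{\psi^\perp}>0. \tag{16}$$
It holds because the form $M$ is block triangular in a basis consisting of $g$ and a basis of $\psi^\perp$.

*Even index.* Take $g$ with $g_1=1$ and $\eta<g_i<1$ for $i>1$. Put $\psi=M_1g$, $U=\psi^\perp$ and $B=M_1|_U$. Since $\det M_1=(1-\eta)\det W$, (16) gives $\det B>0$.

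Consider the limit in which $g_i=1$ on $X$ and $g_i=\eta$ on $Y$. The vector $y$ with $y_1=1$, $y_i=-w_1/w_X$ on $X$, and $y_i=\eta/2$ on $Y$ then belongs to $U$, and
$$y^TM_1y=w_1+w_1^2/w_X-\eta^2w_Y/4<0.$$
Fix an admissible $g$ near this limit. The form $B$ still takes a negative value. It is positive on the nonzero $y\in U$ with $y_1=0$, so it is indefinite. Its skew part is a nonzero multiple of $(we_1^T-e_1w^T)|_U$. This does not vanish, because $g_2,\dots,g_n$ are not all equal and hence $w,e_1,\psi$ are independent.

Lemma 4 provides $R$ of index $m$ on $U$, which we extend by $R\psi=0$. Then $g$ is a fixed point of $\Theta$, with derivative $\mathrm{Id}-RB$ on $U$. After multiplying $R$ by any sufficiently small positive number, Lemma 5 applies.

*Odd index.* The sign in (16) confines the preceding construction to even indices. We use instead an orbit of period two along which the largest entry alternates between $g_1$ and $g_2$. Put
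$$u=e_1-e_2,\qquad M=\tfrac12(M_1+M_2),\qquad E=\tfrac12(M_1-M_2)=-\tfrac\eta2wu^T.$$
Take $g$ with $g_1=g_2=1$ and $\eta<g_i<1$ for $i\ge3$, and let $\psi=Mg=W(g-\eta\mathbf 1)$.

We first choose the direction of oscillation, starting from a vector $h^0\perp\psi$.

- In case (b), take $g_3=\dots=g_n$ and $h^0=(1,1,-(\psi_1+\psi_2)/\psi_3,0,\dots,0)$. Then $w^Th^0<0$, so
$$(h^0)^TMh^0=(h^0)^TWh^0-\eta\,w^Th^0>(h^0)^TWh^0.$$
- In case (c), take $g_3=(1+\eta)/2$, $g_4=\eta+1/w_4$, and $h^0=(1,1,-z,\eta/2,0,\dots,0)$. The number $z>0$ determined by $h^0\perp\psi$ does not depend on $w_4$. For large $w_4$ we have $w^Th^0>0$ and
$$(h^0)^TMh^0=2(1-\eta)+z(z+\eta)-w_4\eta^2/4<0.$$

If $n\ge4$, then $h^0\notin\operatorname{span}(\mathbf 1,g)$. In (b) this is because $g_3=g_4$ and $h_3^0\ne h_4^0$. In (c) it is because $g_4<g_3<g_1$ and $h_3^0<\min\{h_4^0,h_1^0\}$.

Perturb $h^0$ within $\psi^\perp$ to a vector $h$ with $u^Th>0$. Set $a=h^TMh$ and $\omega=h^TEh/a$. Then $\omega\neq0$, and $\omega\to0$ as $h\to h^0$. Let $\hat M=M-E/\omega$, so that $h^T\hat Mh=0$. As $h\to h^0$,
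$$\hat Mh=Mh-\frac{a\,w}{w^Th}\to W(h^0-c_1\mathbf 1),\qquad \omega\hat M^Th\to\tfrac\eta2(w^Th^0)\,u,$$
for some real $c_1$. If $n\ge4$, these two limits and $\psi$ are independent. Indeed, $h^0-c_1\mathbf 1$ and $g-\eta\mathbf 1$ are independent and each has equal first two entries, whereas $W^{-1}u$ does not. We can therefore fix $h$ so that:

- $|\omega|<1$;
- $a(1-\omega^2)>h^TWh$ in case (b), and $a<0$ in case (c);
- $\hat Mh$, $\hat M^Th$ and $\psi$ are independent, if $n\ge4$.

Next we build the orbit. For small $\tau>0$ put
$$\nu=-(1-\tau)\omega,\qquad \tilde M=M+E/\nu,\qquad q=\frac{2}{a(1+\omega\nu)}.$$
Call a vector $y$ and a scalar $s$ *balanced* if $u^Ty=s\nu\,u^Th$ and $h^T\tilde My=0$. The first equation says $Ey=s\nu Eh$. Hence every balanced pair satisfies
$$(M\pm E)(y\pm sh)=\tilde My\pm s(M+\nu E)h, \tag{17}$$
$$\big(\mathrm{Id}-qhh^T(M\pm E)\big)(y\pm sh)=y\mp sh. \tag{18}$$

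The pair $(g,0)$ is balanced. The functionals $u^T$ and $h^T\tilde M$ are independent, since $u^T\mathbf 1=0$ and $h^T\tilde M\mathbf 1=(1-\eta)w^Th\ne0$. So for small $s>0$ there is a balanced pair $(\bar g,s)$ with $\bar g=g+O(s)$. The points $g^\pm=\bar g\pm sh$ satisfy $u^Tg^\pm=s(\nu\pm1)u^Th$. As $|\nu|<1$, the map $\Psi$ equals $M\pm E$ near $g^\pm$.

Let $\bar\psi=\tilde M\bar g$, which is close to $\psi$, and let $U=\bar\psi^\perp$. Then $h\in U$, and
$$U'=\{y\in U:y^T(M+\nu E)h=0\}$$
is a complement of $h$ in $U$. Let $R'$ be a nonsingular symmetric operator on $U'$, to be chosen, extended by zero on the orthogonal complement. Put
$$R=qhh^T+\varepsilon R'.$$
Its kernel is spanned by $\bar\psi$. Its index is that of $R'$ in case (b), and one more in case (c). Since $q\,h^TWh<2$, we have $R\prec2K$ for small $\varepsilon>0$. By (17), $R'\Psi(g^\pm)=0$, and then (18) gives $\Theta(g^\pm)=g^\mp$. The inequalities of Lemma 5 hold because $g^\pm$ are close to $g$.

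It remains to make this orbit stable. Define on $U'$ the Schur complement
$$B'(y,y')=y^T\tilde My'-\frac{(y^T\tilde Mh)(h^T\tilde My')}{h^T\tilde Mh},\qquad h^T\tilde Mh=-\frac{a\tau}{1-\tau}.$$
We have $\det\tilde M=(1-\eta)\det W$, so (16) gives $\det\tilde M|_U>0$. Thus $\det B'$ has the sign of $-a$: negative in (b) and positive in (c).

Suppose $n\ge4$. As $s\to0$ and then $\tau\to0$, the form $(h^T\tilde Mh)B'$, viewed on the quotient by $h$, tends to $-(y^T\hat Mh)(h^T\hat My')$. This is a product of two independent functionals, so it is nonsymmetric and indefinite. The same is then true of $B'$ if we fix first $\tau$ and then $s$ small.

For every $n\ge3$, Lemma 4 now provides $R'$, of index $m$ in (b) and $m-1$ in (c), such that the eigenvalues of $R'B'$ have positive real parts.

The derivative of the return map on $U$ is
$$\Pi_\varepsilon=\big(\mathrm{Id}-R(M-E)\big)\big(\mathrm{Id}-R(M+E)\big).$$
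At $\varepsilon=0$ it multiplies $h$ by
$$\big(1-qa(1-\omega)\big)\big(1-qa(1+\omega)\big)=1-\frac{4\omega^2\tau}{(1+\omega\nu)^2},$$
which lies in $(0,1)$ for small $\tau$. Each $y\in U'$ is congruent modulo $h$ to a unique $\bar y$ that belongs to a balanced pair $(\bar y,s')$. By (18), the vectors $y^+=\bar y+s'h$ are fixed by $\Pi_0$, and they form a complement of $h$ in $U$. By (17),
$$\Pi_\varepsilon y^+\equiv y-2\varepsilon R'\tilde M\bar y+O(\varepsilon^2)=y-2\varepsilon R'B'y+O(\varepsilon^2)\pmod h .$$
First-order perturbation of a semisimple eigenvalue shows that the other $n-2$ eigenvalues of $\Pi_\varepsilon$ are $1-2\varepsilon\lambda+o(\varepsilon)$, where $\lambda$ runs over the spectrum of $R'B'$. For small $\varepsilon$ all eigenvalues lie in the open unit disc, and Lemma 5 applies. ∎

The next result limits how far these examples can be pushed. Put $\chi=(\max_j\kappa_j)\sum_iw_i$, which equals $n$ when the slopes are equal.

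**Proposition 3.** A saddle of type $(n,m)$ with $\Lambda<2$ is not attracting if $m=n$, or if $n=2$, or if
$$\Lambda<\Lambda_0:=2-\frac{\eta}{1-\eta}\big(\sqrt\chi-1\big). \tag{19}$$

*Proof.* Let $r$ be small. By Lemmas 2 and 3, a run from $\xi^0\in\mathcal A_r$ is an orbit $\xi^k$ of $G$, and $F(\xi^k)$ decreases to $F(0)$. If $m=n$, then $0$ is a strict local maximum of $F$, so $\mathcal A_r=\{0\}$. Assume from now on that $m<n$, so that $\Lambda>0$.

As $Q$ is nonsingular, both $d(v_\xi)$ and the flipped measure are at least $c|\xi|$. The Armijo test gives $F(\xi^k)-F(\xi^{k+1})\ge c|\xi^k|^2$. Summing and using $F(\xi)-F(0)\le C|\xi|^2$, we get
$$\sum_{j\ge k}|\xi^j|^2\le C|\xi^k|^2,\qquad\text{hence}\qquad|\xi^k|\le Cr\rho^k, \tag{20}$$
with $C$ and $\rho<1$ independent of $r$. By (8), the difference $\delta^k=\tilde\xi^k-\xi^k$ of two such orbits satisfies
$$\delta^{k+1}=\delta^k-z^k+O(r\rho^k|\delta^k|),\qquad z^k=M^{(k)}Q\delta^k, \tag{21}$$
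where $M^{(k)}$ is a convex combination of pattern matrices. The set $\mathcal A_r$ is Borel. By Fubini's theorem it suffices to find a direction such that every line in that direction meets $\mathcal A_r$ at most once.

*Suppose (19) holds.* For a pattern matrix (7) and $z=My$,
$$y^Tz=z^TKz+\frac{\eta}{1-\eta}\,\sigma_j\kappa_jz_j\sum_{i\in A}\sigma_iz_i .$$
In the variables $\zeta_i=\sigma_i\sqrt{\kappa_i}z_i$, the product after the fraction is $(e_j^T\zeta)(b^T\zeta)$, where $b_i=\sqrt{\kappa_j/\kappa_i}$. The least eigenvalue of this quadratic form is at least $(1-\|b\|_2)/2\ge(1-\sqrt\chi)/2$. Hence $2y^TMy\ge\Lambda_0(My)^TK(My)$. Since $\Lambda_0>0$, this inequality passes to convex combinations of pattern matrices. With $Q[\delta]=\delta^TQ\delta$, (21) therefore gives
$$Q[\delta^{k+1}]\le Q[\delta^k]-(\Lambda_0-\Lambda)(z^k)^TKz^k+Cr\rho^k|\delta^k|^2 .$$

Let $Z=\sum_k|z^k|^2$, which is finite by (20). From (21), $|\delta^k|\le C(|\delta^0|+\sqrt{kZ})$. Summing the last display and using $\delta^k\to0$ yields
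$$cZ\le Q[\delta^0]+Cr(|\delta^0|^2+Z).$$
For small $r$ it follows that $Q[\delta^0]\ge-Cr|\delta^0|^2$. So $\delta^0$ cannot be an eigenvector of $Q$ with a negative eigenvalue, as required.

*Suppose $n=2$ and $m=1$.* Write $y\wedge y'=y_1y_2'-y_2y_1'$. For $g\ne0$ we have
$$g^T\Psi(g)>\Psi(g)^TK\Psi(g)>0. \tag{22}$$
Thus on both boundary rays of a sector $\{Q[\xi]>0\}$, the vector $\Psi(Q\xi)$ points transversally into the sector. So $\xi\wedge\Psi(Q\xi)$ changes sign across the sector, which therefore contains a Euclidean unit vector $\zeta$ with $\Psi(Q\zeta)=\gamma\zeta$. By (22), $0<\gamma<\Lambda<2$.

The map $\Psi$ commutes with sign changes of the coordinates. In the positive quadrant, $\Psi_2/\Psi_1$ is a nondecreasing function of $g_2/g_1$. Hence the polar angle of $\Psi(g)$ is a nondecreasing function of that of $g$, and it advances by $\pi$ when the latter does. Consequently
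$$(g\wedge g')\big(\Psi(g)\wedge\Psi(g')\big)\ge0.$$
Put $\ell(\xi)=\zeta\wedge\xi$. Since $\det Q<0$, we obtain $\ell(\xi)\,\ell(\Psi(Q\xi))\le0$, and so $|\ell(\Gamma(\xi))|\ge|\ell(\xi)|$. Along an orbit in $\mathcal A_r$ this gives $|\ell(\xi^{k+1})|\ge|\ell(\xi^k)|-C|\xi^k|^2$. By (20), $|\ell(\xi^k)|\le C|\xi^k|^2$. Every nonzero iterate therefore makes an angle $O(r)$ with $\zeta$ or with $-\zeta$.

Suppose that $\delta^k\ne0$ and $|\zeta^T\delta^k|\le C_0|\ell(\delta^k)|$, where the constant $C_0$ is to be fixed before $r$. Then $\xi^k$ and $\tilde\xi^k$ are nonzero and lie near the same one of the two rays, since otherwise $|\ell(\delta^k)|=O(r|\delta^k|)$. So the cone of every pattern contributing to $M^{(k)}$ contains $Q\zeta$ or $-Q\zeta$.

The matrix $M$ of such a pattern has $MQ\zeta=\gamma\zeta$ and $\det M\ge0$. Therefore $\ell(MQ\delta)=\gamma^{-1}\det(MQ)\,\ell(\delta)$, with a nonpositive factor. Now (21) yields
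$$|\ell(\delta^{k+1})|\ge|\ell(\delta^k)|-Cr\rho^k|\delta^k|,$$
$$|\zeta^T\delta^{k+1}|\le|1-\gamma|\,|\zeta^T\delta^k|+C|\ell(\delta^k)|+Cr|\delta^k|.$$
Choose $C_0$ large and then $r$ small. Because $|1-\gamma|<1$, the condition on $\delta^k$ then passes to $\delta^{k+1}$. Because $\sum\rho^k<\infty$, $|\ell(\delta^k)|$ stays bounded away from zero. This contradicts $\delta^k\to0$. Hence each line orthogonal to $\zeta$ meets $\mathcal A_r$ at most once. ∎

We can now state the main result.

**Corollary 1.** Fix $0<\alpha<\eta<1$ and $0<\beta<1$.

(1) An attracting saddle of type $(n,m)$ with $\Lambda<2$ exists if and only if $n\ge3$ and $1\le m\le n-1$.

(2) Each such type occurs for a chain of $3n$ integrators with a quadratic polynomial $L$. Algorithm 1 converges to the saddle at a linear rate from a nonempty open subset of $\Sigma$, whatever rule is used to select subsets.

(3) The same conclusions hold, for a nearby saddle, for every system satisfying Assumption 1 whose initial state is sufficiently close to that of the example and whose data are sufficiently $C^3$-close near its trajectory.

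*Proof.* Proposition 3 gives necessity in (1). For the other pairs, Proposition 2 supplies $K$ and $Q$ with a trapping cone, since (15) holds when $w_Y$ is large. We realize these matrices by a system.

Fix $0<t_1<\dots<t_n<T$, and let $\varphi(t)=(T-t)\prod_i(t-t_i)\,\varphi_0(t)$. Here $\varphi_0$ is a positive polynomial chosen so that $|\dot\varphi(t_i)|=\kappa_i$. A small constant plus the square of an interpolating polynomial will do, so $\deg\varphi\le3n-1$. Let $v^*$ be the indicator of $\{\varphi<0\}$. Let $\pi_i$ be the polynomial of degree $n$ with $\pi_i(t_j)=s_i\delta_{ij}$ and $\pi_i(T)=0$. Consider the functional
$$\int_0^T\varphi v\,dt+\tfrac12z^T(Q-K)z,\qquad z_i=\int_0^T\pi_i(v-v^*)\,dt. \tag{23}$$

For the chain $\dot x_1=v$, $\dot x_j=x_{j-1}$ ($2\le j\le3n$), $x(0)=0$, we have
$$x_j(T)=\int_0^T\frac{(T-t)^{j-1}}{(j-1)!}\,v(t)\,dt.$$
As $\varphi$ and the $\pi_i$ vanish at $T$, (23) equals $P(x(T))$ for a quadratic polynomial $P$ not involving $x_1$. With $L=\sum_{j\ge2}x_{j-1}\partial_jP$, the cost (2) equals (23) up to a constant. Differentiating (23) gives $\phi_{v^*}=\varphi$ and $H_v(t,\tau)=\pi(t)^T(Q-K)\pi(\tau)$. By (5), $v^*$ is a saddle with the prescribed $K$ and $Q$. Proposition 1 now proves (1) and (2).

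Under a perturbation as in (3), $\nabla F$ changes little in $C^1$, so it has a nearby nondegenerate zero. The switching function of the corresponding schedule is $C^1$-close to $\varphi$, and it vanishes at the new switching times and at $T$. That schedule is thus a regular extremal with nearby $K$ and $Q$. The conditions (9) are open conditions on a compact section of $\mathcal C$, so they persist, as does $\Lambda<2$. Proposition 1 applies again. ∎

The examples of type (b) have curvature near $2$ when $\eta$ is small, and those of type (a) with few switches have unequal slopes. When both features are excluded, the length of the schedule becomes decisive.

**Corollary 2.** Consider saddles with $n$ switches and equal crossing slopes.

(1) If $n<(2/\eta-1)^2$, then $\Lambda_0>0$, and no such saddle with $\Lambda<\Lambda_0$ is attracting.

(2) If $n\ge(2/\eta+1)^2+1$, there are attracting ones with arbitrarily small $\Lambda>0$.

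*Proof.* Part (1) is Proposition 3 with $\chi=n$. For part (2), put $a=2/\eta$ and let $X$ have $b=\lceil a\rceil$ elements. Condition (15) reads
$$n>1+b+a^2+a^2/b=(a+1)^2+(b-a)^2/b,$$
which holds. Apply Proposition 2(a), the realization (23), and Proposition 1. ∎

Thus for equal slopes and small curvature, the critical value of $\eta$ is $(2+o(1))/\sqrt n$. For the value $\eta=0.6$ used in [1], part (1) covers $n\le5$ and part (2) covers $n\ge20$.

## IV. Numerical Example

The following instance can be checked by hand. It uses the parameters of the experiment in [1], namely $\alpha=\beta=0.5$ and $\eta=0.6$. Take $T=11$ and
$$\varphi(t)=(t-1)(t-9)(t-10)(11-t).$$
Then $v^*=1$ exactly on $[0,1)\cup[9,10)$, and $K=\operatorname{diag}(720,16,9)$. Let
$$g=(1,\,0.92,\,0.68)^T,\qquad u_1=(20,-1,1)^T,\qquad u_2=(24,-2,3)^T,$$
$$Q=2gg^T-u_1u_1^T-u_2u_2^T .$$
Since $\deg\varphi=4$, five integrators realize (23). The saddle has type $(3,2)$, and $\Lambda\le2g^TWg<0.22$.

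We have $\psi=M_1g=(1,36,16)^T/1800$. This vector is orthogonal to $u_1$ and $u_2$, and $Q\psi=0.05\,g$. In the basis $(g,u_1,u_2)$, the matrix $\mathrm{Id}-QM_1$ is block triangular with diagonal blocks
$$0.95\qquad\text{and}\qquad\begin{pmatrix}0.8125&0.025\\-1.775&-0.43\end{pmatrix}.$$
The second block has characteristic polynomial $\lambda^2-0.3825\lambda-0.305$, whose roots are approximately $0.776$ and $-0.393$. The eigenvalue $0.95$ is therefore dominant, and there are arbitrarily narrow cones about $\psi$ that satisfy the first condition in (9).

At $\xi=20\psi$ we have $Q\xi=g$. The two inequalities in (9) reduce there to $0.95\cdot0.68>0.6$ and $20(g_i-0.6)>g_i+0.6$, which are true. So a trapping cone exists.

In particular, start from the switching times $(1,9,10)+s(1,36,16)$ with $s>0$ small, or from any sufficiently close times. The algorithm lowers the cost at every iteration without backtracking and converges to $v^*$. Yet $v^*$ is a strict local maximum of the cost on the plane of switching-time displacements spanned by $u_1$ and $u_2$.

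## V. Conclusions

The first-order guarantee of [1] cannot be improved to local optimality by discarding a meager set of systems and a nowhere dense set of initial schedules. The limit can be a maximum in all but one of its switching-time directions. For regular nondegenerate saddles with $\Lambda<2$, Corollary 1 lists all the types that can attract.

The basins constructed here may be small. The avoidance statements are local: they concern runs that start with the mode sequence of the saddle and remain near it. We have not treated saddles with $\Lambda\ge2$, where backtracking and the selection of subsets may matter.

## VI. Appendix

*Proof of Lemma 1.* Direct differentiation gives $\dot\phi_v=p^T(f_{1,x}f_0-f_{0,x}f_1)-L_xf_1$, in which $v$ does not appear explicitly. Let $\Phi$ be the transition matrix of $f_x$ along the trajectory. Define
$$\dot P=-f_x^TP-Pf_x-(L+p^Tf)_{xx},\quad P(T)=0,\qquad \zeta=Pf_1+f_{1,x}^Tp .$$
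The variational equations give
$$\delta x(t)=\int_0^t\Phi(t,\tau)f_1(x(\tau))\Delta(\tau)\,d\tau,\qquad(\delta p-P\delta x)(t)=\int_t^T\Phi(\tau,t)^T\zeta(\tau)\Delta(\tau)\,d\tau .$$
Since $\delta\phi_v=\zeta^T\delta x+f_1^T(\delta p-P\delta x)$, the kernel is $H_v(t,\tau)=\zeta(t)^T\Phi(t,\tau)f_1(x(\tau))$ for $\tau\le t$, extended symmetrically. It vanishes at $t=T$ because $\zeta(T)=0$. By Gronwall's inequality, $x,p,P,\Phi$ are Lipschitz in $v\in L^1$ and in time, which gives the Lipschitz assertions. The formula for $\delta J$ is the usual costate identity. ∎

*Proof of Lemma 2.* Let $r=\|v-v^*\|_1$, $d=d(v)$ and $\theta=\eta d$. Let $S$ be the flipped set, $\lambda=\mu(S)$, and let $\Delta$ be the change in $v$. Since $S\subset\{v\ne v^*\}\cup\{\phi_v\phi_{v^*}\le0\}$, we have $\lambda=O(r)$. Taylor's formula gives
$$J(v+\Delta)-J(v)=-\theta\lambda-\int_S(|\phi_v|-\theta)\,dt+\tfrac12\iint H_{v^*}(t,\tau)\Delta(t)\Delta(\tau)\,dt\,d\tau+o(\lambda^2),$$
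where $o(\cdot)$ refers to $r\to0$. If $d\ge\sqrt r$, then $\lambda^2=o(\lambda d)$, so the right side is at most $-(\eta-o(1))\lambda d$.

Suppose $d<\sqrt r$. Then $S\subset\{|\phi_v|\le d\}$ lies within $o(1)$ of $\{t_1,\dots,t_n,T\}$, and $\lambda=O(d)$. Put $z_i=s_i\int_{I_i}\Delta$. By (5), the quadratic term is $\frac12z^T(Q-K)z+o(\lambda^2)$.

Let $\lambda_i^\pm$ be the measures of the parts of $I_i$ where $\Delta=\pm1$. The function $|\phi_v|-\theta$ grows with slope $\kappa_i+o(1)$ away from the two points where it vanishes. Hence
$$\int_{S\cap I_i}(|\phi_v|-\theta)\,dt\ge\tfrac12(\kappa_i-o(1))\big((\lambda_i^+)^2+(\lambda_i^-)^2\big)\ge\tfrac12(\kappa_i-o(1))z_i^2 .$$
The change in cost is thus at most $-\theta\lambda+\frac12z^T(Q-2K)z+o(\lambda d)\le-(\eta-o(1))\lambda d$. In both cases the test is passed for small $r$, because $\alpha<\eta$. ∎

*Proof of Lemma 3.* The schedule $v_\xi$ has no violation outside $I$. On $I_i$, monotonicity of $s_i\phi_{v_\xi}$ shows that the supremum of the violation is $|\partial_iF(\xi)|$. By (3), each switch moves to the nearest point of the interval $\{t\in I_i:|\phi_{v_\xi}(t)|\le\eta d(v_\xi)\}$. This defines a continuous map $G$.

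For each pattern define a map $G^M$ by $G_i^M=\xi_i$ for $i\notin A$, and by
$$s_i\phi_{v_\xi}(t_i+G_i^M)=\eta\sigma_i\sigma_j\partial_jF(\xi)\qquad(i\in A).$$
By Lemma 1, (5) and the implicit function theorem, $G^M$ is $C^1$ with Jacobian $\mathrm{Id}-MQ+O(|\xi|)$. We have $G=G^M$ wherever $\nabla F$ lies in the cone of the pattern. Since $\Psi$ is Lipschitz and $\nabla F=Q\xi+O(|\xi|^2)$, it follows that $G=\Gamma+O(|\xi|^2)$.

Along a segment, $G$ is a continuous selection of finitely many $C^1$ maps, hence Lipschitz. Its derivative agrees with that of $G^M$ almost everywhere on the set where the two maps coincide. Integration gives (8). ∎

*Proof of Lemma 4.* We use induction on $l$, the case $l=1$ being clear. The assertion is invariant under congruence of $B$.

Take $e$ with $a=e^TBe\ne0$ as the first basis vector, and let $B'$ be the Schur complement of the entry $a$. Then $\det B$ has the sign of $a\det B'$. For $R=\operatorname{diag}(\operatorname{sgn}a,\varepsilon R')$, Schur's determinant formula shows that the eigenvalues of $RB$ are $|a|+o(1)$ and $\varepsilon(\lambda+o(1))$, with $\lambda$ in the spectrum of $R'B'$. We take $a<0$ if $m\ge1$, and $a>0$ if $m=0$. It therefore suffices to show that the sign of $a$ can be prescribed, with $B'$ remaining nonsymmetric and indefinite when $l\ge3$. For $l=2$ this is just the indefiniteness of $B$.

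Let $l\ge3$. We claim that some $e_0$ with $e_0^TBe_0=0$ has $Be_0$ and $B^Te_0$ independent. Otherwise all zeros of $y^TBy$ lie in real eigenspaces of $B^{-T}B$. This matrix is not scalar, as $B$ is neither symmetric nor skew. So at most one of its eigenspaces is a hyperplane, and the others have codimension at least two. The complement of their union is dense and connected in projective space. Then $y^TBy$ cannot take both signs, a contradiction.

Since $(B+B^T)e_0\ne0$, both signs of $a$ occur for $e$ arbitrarily near $e_0$. As $e\to e_0$, the form $aB'$ on a fixed complement of $e_0$ tends to $-(y^TBe_0)(e_0^TBy')$. The two factors are independent and vanish at $e_0$, so they remain independent on the complement. Their product is nonsymmetric and indefinite, and these are open properties. ∎

*Proof of Lemma 5.* The assertions on the index, nonsingularity and $Q\prec2K$ are immediate. The orbit lies in a hyperplane $\{\psi^Tg=c_1\}$ with $c_1>0$, which $\Theta$ preserves. Being linearly stable there, the orbit has arbitrarily small compact neighborhoods $\mathcal N$ in the hyperplane that $\Theta$ maps into their relative interiors. Choose one on which the assumed inequalities hold, and let $\mathcal C$ be the preimage under $Q$ of the cone generated by $\mathcal N$.

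For $g=Q\xi\in\mathcal N$ we have
$$Q\Gamma(\xi)=\Theta(g)+O(\gamma),\qquad \xi=\frac{c_1}{\gamma(\psi^T\psi)^2}\,\psi+O(1).$$
For small $\gamma$, the first formula gives the first two conditions in (9). The second gives the third, since $\psi$ has positive entries. ∎

## References

[1] Y. Wardi and M. Egerstedt, "Algorithm for optimal mode scheduling in switched systems," arXiv:1107.3099, 2011.

[2] M. Egerstedt, Y. Wardi and H. Axelsson, "Transition-time optimization for switched-mode dynamical systems," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[3] Y. Wardi, M. Egerstedt and M. Hale, "Switched-mode systems: gradient-descent algorithms with Armijo step sizes," *Discrete Event Dynamic Systems*, vol. 25, 2015.

[4] T. M. Caldwell and T. D. Murphey, "Projection-based iterative mode scheduling for switched systems," arXiv:1709.02405.

[5] M. Hahn, S. Leyffer and S. Sager, "Binary optimal control by trust-region steepest descent," *Mathematical Programming*, vol. 197, 2023.

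[6] P. Manns, M. Hahn, C. Kirches, S. Leyffer and S. Sager, "On convergence of binary trust-region steepest descent," *J. Nonsmooth Analysis and Optimization*, vol. 4, 2023.

[7] D. Wachsmuth, "A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle," arXiv:2406.19010.

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406.

[9] Z. Chen, Y. Li and Z. Li, "Randomized coordinate gradient descent almost surely escapes strict saddle points," arXiv:2508.07535.

[10] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too," arXiv:2507.13804.

[11] D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," *Foundations of Computational Mathematics*, vol. 22, 2022.

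[12] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298.

[13] "Strict saddle avoidance and escape times in sparse optimization without strict complementarity," arXiv:2612.49702, Proposition 7.3.

[14] A. A. Agrachev, G. Stefani and P. Zezza, "Strong optimality for a bang-bang trajectory," *SIAM J. Control and Optimization*, vol. 41, 2002.

[15] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philosophical Society*, vol. 54, 1958.

[16] C. S. Ballantine, "Triangularizing matrices by congruence," *Linear Algebra and its Applications*, vol. 1, 1968.
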